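# Fair Virtual Payoffs on Bitcoin's Chain without Off-Chain Proofs of Work

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that miners build a chain as in Bitcoin with a fixed target, but may write anything in their blocks, and that rewards are an arbitrary function of the chain. How large a coalition can such a protocol withstand if its ledger rules never verify a proof of work outside the chain? We study this question in the virtual-payoff model of Kiayias and Stouka, in which the coalition wins ties. There, flat block rewards withstand no constant fraction of the hashing power, while Fruitchain, which does verify off-chain work, reaches one half.

We assume anonymous parties, no setup, and no validity rule that consults a clock. The coalition has a fraction $\alpha$ of the power on average and may run at up to $\Lambda$ times its average rate. In the limit of many parties and slow blocks, we prove that **the threshold on $\alpha$ for weakly fair, nonzero rewards equals $1/3$ if and only if $\Lambda\ge\sqrt5-1$**. For steady coalitions ($\Lambda=1$) the threshold lies between $0.3338$ and $3/8$, and we do not determine it exactly.

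The lower bound is one attack that applies to every protocol in the class. The coalition simulates a second honest network and makes the chain symmetric between the two. The positive result shows that, for $\Lambda<\sqrt5-1$, the honest miners' vote can be read from the chain even when they own slightly fewer than half of its blocks.

## 1 Introduction

In a blockchain protocol, rewards are entries in a record that the participants themselves maintain. A coalition that influences the record also influences the evidence on which it is paid. Kiayias and Stouka [10] capture this with *equilibria with virtual payoffs* (EVP): with overwhelming probability, no deviation should noticeably raise a coalition's utility in the view of any other participant.

For utility equal to relative rewards, they prove two contrasting results. Bitcoin is not an EVP, because of selfish mining [5]. Fruitchain [14] is an EVP against coalitions of fewer than half of the participants, because it has a property they call *weak fairness*. They attribute the difference to the 2-for-1 proof-of-work technique of [9], which lets the ledger verify work that did not extend the chain.

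Their negative result, however, concerns a flat reward per block. A designer has many other options. Miners could record timestamps, report which blocks arrived late, list the orphans they saw, sign statements and vote. The reward function could run any statistical test on this material. We ask how far such methods can move Bitcoin towards Fruitchain's threshold.

### 1.1 Our Results

**The class of protocols:** We keep Bitcoin's mining and its first-seen longest-chain rule. Block contents and side communication are arbitrary, and miners may check any proof of work they receive. Validity and rewards must be functions of the chain that use no oracle values beyond the hashes of its own blocks. We call such protocols *oracle-free*.

**A lower bound for the whole class:** When blocks are slow, a steady coalition with more than $3/8$ of the power obtains at least half of the rewards with constant probability. If its peak rate may be $\sqrt5-1\approx1.24$ times its average, anything above $1/3$ suffices (Theorem 1). So with Bitcoin's chain selection and rewards read from the chain, verifying off-chain work is necessary for approaching one half.

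**A matching protocol:** An oracle-free protocol is weakly fair, and hence an EVP, against coalitions below $1/3$, whatever their peak factor $\Lambda$. For every $\Lambda<\sqrt5-1$ and slow enough blocks, a variant withstands strictly more than $1/3$ (Theorem 2). The gain is small, but it shows that $\sqrt5-1$ is exact. It also shows that an honest majority of the blocks is not needed.

| Rewards | $\Lambda=1$ | $1<\Lambda<\sqrt5-1$ | $\Lambda\ge\sqrt5-1$ |
|---|---|---|---|
| Flat block reward [10] | $0$ | $0$ | $0$ |
| **Best oracle-free protocol** | in $[0.3338,\ 3/8]$ | in $\left(\frac13,\ \min\{\frac38,\frac1{1+\varphi\Lambda}\}\right]$ | **exactly $1/3$** |
| Fruitchain [10, 14] | $1/2$ | not treated there | not treated there |

*Figure 1: Tolerated fraction of the hashing power for relative rewards, with many parties and slow blocks. Here $\varphi=(1+\sqrt5)/2$.*

### 1.2 Other Related Work

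The closest work is that of Garay, Kiayias and Leonardos [9]. They show that a coalition of power $\alpha$ can own a fraction $\alpha/(1-\alpha)$ of the chain and essentially no more. They obtain Byzantine agreement below $1/3$ by a majority vote of blocks, and below $1/2$ by 2-for-1 mining. Case (a) of our Theorem 2 rests on their chain-quality argument. Their attack defeats the majority vote, but does not limit other ways of reading the chain.

Later protocols that approach one half, such as Colordag [1] and FairChain [2], verify off-chain work. Inertial mining [12] changes chain selection, in a model where the deviator does not control ties. These protocols lie outside our class. Zhang and Preneel [15] evaluate particular protocols numerically.

Our attack is built from selfish mining [5], and the bound $3/8$ also uses mining from behind, as in [13]. The idea of randomizing selfish mining to give the record a prescribed distribution is due to Bahrani and Weinberg [3]. They hide the *existence* of an attack from an observer who sees only block pointers, and a golden-ratio bound appears in their work as a sufficient condition. We hide *which side* is attacking from an observer who can read everything the honest miners report. Runs of consecutive blocks were used to detect selfish mining empirically in [11].

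Letting the adversary impersonate the honest side is a classical method [7], known in coding theory as symmetrization [4]. Here the impersonator has less hashing power than the side it imitates. It must also fix the contents of each block before the events that decide the block's fate.

## 2 Our Model

We use the synchronous model of [9, 10]. There is a set $S$ of $n$ parties and a random oracle $\mathcal O$ with $\kappa$-bit outputs. A block $(h,\mathit{data},\nu)$ is *valid* if its hash is below a fixed target, which has probability $p$. A chain is a sequence of valid blocks, listed with their hashes, in which each $h$ is the previous hash and the first is a fixed genesis string. Checking a claimed hash is free.

The numbers $n,q,p$ are fixed as $\kappa\to\infty$, and $s=pqn$. The execution lasts $r=r(\kappa)$ rounds, where $r$ is a nonconstant polynomial. We write w.o.p. for "with overwhelming probability". We ignore the negligible events that hashes collide, that a hash is guessed before it is queried, or that a random nonce is predicted.

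### 2.1 Oracle-Free Protocols

All parties run the same polynomial-time program. They have no identities or setup, and messages do not reveal their sender. In each round an honest party does the following.

1. It computes $\mathit{data}$ from its view in any way, possibly using the oracle.
2. It makes $q$ attempts to extend its chain with $\mathit{data}$, using fresh uniform $\kappa$-bit nonces. It diffuses the chain given by its first success, if there is one. It may also relay its current chain and diffuse arbitrary side messages, which are not treated as chains.
3. At the end of the round it takes the first longest valid chain delivered to it, and adopts it if it is longer than its current chain.

Honest messages reach everyone in the round in which they are sent. The adversary acts last in each round, may send messages selectively, and chooses the order of delivery. A miner's own new chain reaches it by delivery too. Thus the adversary can win a tie in every view, as in [10, Lemma 2].

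Parties generate random *addresses* with $\kappa$ bits of entropy. An address belongs to whoever generated it.

**Definition 1.** A protocol of this form is *oracle-free* if:

- any additional validity condition is a predicate of the chain alone, which honest extensions always satisfy;
- the reward function maps $\kappa$, $r$ and a chain to nonnegative amounts for addresses appearing in that chain;
- neither of these queries $\mathcal O$.

For $T\subseteq S$, let $R^j_T$ be the total that the final chain of honest party $P_j$ assigns to addresses of $T$.

### 2.2 Coalitions and Fairness

**Definition 2.** Let $\Lambda\ge1$. A *$\Lambda$-coalition of size $t$* is a polynomial-time adversary controlling a fixed set $T$ of $t$ parties. It makes at most $K=\lfloor\Lambda tq\rfloor$ queries in any round, and at most $tq\kappa$ in any $\kappa$ consecutive rounds. Queries of the environment count against these limits.

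For $\Lambda=1$ this is the query limit of [10]. Larger $\Lambda$ allows the coalition to shift some of its power over time.

Let $H_T$ be the coalition that follows the protocol but delivers its messages first. The relative-rewards utility is $U^j_T=R^j_T/R^j_S$, taken to be $0$ if $R^j_S=0$. A protocol is a *$(t,\epsilon,\epsilon')$-EVP* [10] if, for every coalition of size at most $t$, w.o.p.
$$\max_j U^j_T(\text{deviating execution})\le(1+\epsilon)\min_jU^j_T(\text{execution with }H_T)+\epsilon' .$$
The two executions are independent, and $j$ ranges over honest parties.

It is *$(t,\delta)$-weakly fair* [10] if, for all such coalitions and all honest $j$, w.o.p.:

- $R^j_{S\setminus T}\ge(1-\delta)\frac{|S\setminus T|}{n}R^j_S$ under every deviation;
- $R^j_{S'}\ge(1-\delta)\frac{|S'|}nR^j_S$ for every $S'\subseteq S$ under $H_T$.

**Definition 3.** A protocol is *fair against $(t,\Lambda)$* if, for $\Lambda$-coalitions of size at most $t$ and all sufficiently large polynomials $r$, it is $(t,\delta)$-weakly fair for every $\delta>0$, and $R^j_S>0$ w.o.p. The threshold $\alpha^*(\Lambda)$ is the supremum of the $\alpha$ such that, for all large $n$ and small $s$, some oracle-free protocol is fair against $(\lfloor\alpha n\rfloor,\Lambda)$.

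These are the hypotheses of [10, Theorem 6]. They give a $(t,0,\delta)$-EVP, since a deviation yields at most $1-(1-\delta)(1-|T|/n)$ and honest play yields at least $(1-\delta)|T|/n$.

**Remark 1.** A lower bound needs conditions of this kind. A protocol that pays nobody is an EVP, as is one that already pays everything to $H_T$.

A round is *successful* if some honest party finds a block in it. This has probability $f=1-(1-p)^{q(n-t)}$. A *run* is a maximal stretch of equal letters in a word, or of blocks in a chain that are all honest or all adversarial. We put
$$\mu=\frac{ptq}{f},\qquad \rho(k)=\frac{(1-f)\,(1-(1-p)^k)}{f},\qquad \pi=\frac{(1-pK)f}{f+pK}.$$
As $n\to\infty$, $s\to0$ and $t/n\to\alpha$, with $\mu_0=\alpha/(1-\alpha)$,
$$\mu\to\mu_0,\quad \rho(tq)\to\mu_0,\quad\rho(K)\to\Lambda\mu_0,\quad\pi\to\frac1{1+\Lambda\mu_0},\quad pK\to0.\tag{1}$$

## 3 Incentives in an Arbitrary Oracle-Free Protocol

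The coalition runs a second honest network in its head. It does real work only for those blocks of that network that it wants to place in the chain. Each network sees itself as the victim of a selfish miner and can say so in its blocks. The simulated orphans are fake, but an oracle-free reader cannot check them.

**Theorem 1.** *Let $t<n/2$, and suppose that either*

*(a) $t>n/3$ and $\rho(K)\ge1/\varphi$, or*

*(b) $\rho(tq)\ge3/5$.*

*There is a constant $c=c(n,t,q,p)>0$ with the following property. For every oracle-free protocol and every $r$, some $\Lambda$-coalition of size $t$ achieves*
$$R^j_T\ge R^j_{S\setminus T}\quad\text{for all honest }j$$
*with probability at least $c$, for all large $\kappa$, in the environment that gives no inputs. In case (b) it makes at most $tq$ queries per round.*

*Consequently the protocol is not fair against $(t,\Lambda)$. If total rewards are positive w.o.p. and $H_T$ obtains a share of at most $t/n+\delta$ w.o.p., then it is not a $(t,\epsilon,\epsilon')$-EVP whenever $(1+\epsilon)(t/n+\delta)+\epsilon'<1/2$.*

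For the proof see Appendix B.

The golden ratio arises as follows. Let $b$ be the probability that the honest side finds the next block while the coalition mines at its peak. Under selfish mining, the first block of an honest run is followed by a second with probability at least $b$. For a coalition run this probability is at most $1-b^2$, since two honest successes end the run. The two sides can look alike at no loss of work only if $b\le1-b^2$, that is, $b\le1/\varphi$.

## 4 Incentives in a Voting Protocol

We now turn that asymmetry into a protocol. For a word $W$ over $\{X,Y\}$, call a run *long* if it has at least two letters. Define
$$\Psi(W)=\#\{\text{long }X\text{-runs}\}-\#\{\text{long }Y\text{-runs}\},\qquad M_\lambda(W)=\#X-\#Y+\lambda\Psi(W).$$
Let $m=\kappa^3$.

**The protocol $\Pi_\lambda$:** Every block names its miner's address. The *receipt* of a valid block is the pair (hash, address). Parties diffuse every valid block they find as a side message. In $\mathit{data}$ they list the receipts of all valid blocks they have received, on or off the chain.

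Given a purported receipt and $m$ consecutive blocks, write $X$ for each block that lists it and $Y$ for each that does not. The chain *certifies* the receipt if $M_\lambda>0$ for some such window. Each certified receipt pays one unit to its address. The reward function never checks a receipt's hash, so $\Pi_\lambda$ is oracle-free.

**Theorem 2.** *Let $\gamma=(\pi+\pi^2-1)(2\pi-1)$. Suppose that either*

*(a) $\lambda=0$ and $\mu<1/2$, or*

*(b) $\lambda=1/8$, $\pi>1/\varphi$ and $(2-\gamma/8)\mu+pK<1$.*

*Then $\Pi_\lambda$ is fair against $(t,\Lambda)$, and $r\ge\kappa^4$ suffices. In particular, against $\Lambda$-coalitions it is a $(t,0,\delta)$-EVP for relative rewards, for every $\delta>0$.*

For the proof see Appendix C. It covers all strategies, including those that discard blocks, mine from behind or split the honest views. The coalition can distort $\Psi$ by these means, but it loses at least as much in the count of blocks.

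## 5 The Threshold

**Theorem 3.** *If $\Lambda\ge\sqrt5-1$, then $\alpha^*(\Lambda)=1/3$. If $1\le\Lambda<\sqrt5-1$, then*
$$\frac13<\alpha^*(\Lambda)\le\min\Big\{\frac38,\ \frac1{1+\varphi\Lambda}\Big\}.$$
*Moreover, $\alpha^*(1)\ge0.3338$.*

*The same bounds hold for miner signalling, in which the honest parties share an input bit and an oracle-free function of the final chain must output it w.o.p.*

For the proof see Appendix D.

**Remark 2.** We have not determined $\alpha^*(\Lambda)$ for $\Lambda<\sqrt5-1$, and we do not expect $0.3338$ or $3/8$ to be optimal. The protocol $\Pi_\lambda$ establishes feasibility and is not tuned for block size or delay. The lower bound does not cover rules that reject blocks by comparing timestamps with a local clock.

## A Probabilistic Tools

Besides the Chernoff and Azuma bounds and Wald's identity, we use two standard results.

**Foster's criterion [8].** An irreducible countable Markov chain is positive recurrent if some nonnegative function has finite expected increment everywhere, and expected increment at most a negative constant outside a finite set.

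**The renewal theorem [6].** Consider an integer renewal process with an almost surely finite delay and aperiodic gaps of finite mean $g$. The probability of a renewal at time $r$ tends to $1/g$.

**Lemma 1.** *Let $(\mathcal F_i)$ be a filtration and $I$ a random set of indices with $\{i\in I\}\in\mathcal F_i$. Let $E_i\in\mathcal F_{i+\kappa}$ satisfy $\Pr[E_i\mid\mathcal F_i]\ge\theta$ whenever $i\in I$. Then w.o.p., for every interval $J$ of at most $2m$ indices in a fixed polynomial range, $E_i$ holds for at least $\theta|I\cap J|-o(m)$ of the $i\in I\cap J$.*

*Proof.* Along each residue class modulo $\kappa$, the variables $1_{i\in I}(1_{E_i}-\theta)$ are submartingale differences bounded by $1$. A class has at most $2\kappa^2$ terms in $J$. By Azuma's inequality their sum is below $-\kappa^{7/4}$ with probability at most $\exp(-\kappa^{3/2}/4)$. Take a union bound over classes and intervals. The total error is $\kappa^{11/4}=o(m)$. ∎

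## B Proof of Theorem 1

We first describe when the coalition mines and publishes, and then what it writes. Finally we show that the two networks' clocks agree at the end with constant probability. This last step is needed because the reward function knows $r$.

### B.1 The Race

Put $b=1/\varphi$ in case (a) and $b=5/8$ in case (b). Let $a=1-b$ and
$$\chi=\frac{b^2-a}{a^2b},\qquad\eta_1=b^2,\qquad\eta_2=\frac{(1-\chi)a}{1-\chi a^2},\qquad\eta_k=a\quad(k\ge3).$$
In case (a), $\chi=0$ and every $\eta_k$ equals $a$. In case (b), $\chi=8/45$, $\eta_1=25/64$ and $\eta_2=37/117$.

The coalition is either *on* or *off*, and starts on. It never mines in a successful round. In any other round, if it is on, then with a fixed probability it makes up to $K$ attempts ($tq$ in case (b)), stopping at the first success. By the hypothesis on $\rho$, we can choose this probability so that, while it is on, the next round in which a block is found is a successful round with probability exactly $b$.

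The coalition sends only chains, and it delivers honest messages to everyone in activation order. All honest parties therefore hold the same chain. The coalition mines on a private chain, and its *lead* is the length of that chain minus the length of the honest one. To *release* is to deliver, ahead of all other messages, the prefix of the private chain that is one block longer than the honest chain. The rules are:

1. In a successful round with positive lead, release.
2. In any other successful round, move to the new honest chain and switch on. There is one exception. If the new block is the second of an honest run, then with probability $\chi$ *challenge* it by continuing to mine on the first. Two blocks found before the next successful round give lead $1$, and the challenge succeeds. Otherwise, abandon it and move to the third honest block when that is found.
3. Each coalition run has a *mode*, normal or fast. In fast mode, release immediately whenever the lead reaches $3$.
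4. After finding the $k$th block of a run, if the lead is positive, switch off with a probability specified in Lemma 2.

Imagine the race continuing beyond round $r$, and call a block *final* if it stays in the chain. A *cycle* consists of the rounds after one final honest block, up to and including the round of the next. The first cycle starts at round 1.

The *type* of a cycle is the length so far of the honest run preceding it, capped at $3$. The first cycle has type $3$. Let $j$ be the number of final coalition blocks in a cycle. Its *timetable* records, for each round, whether the round is successful and which of these blocks are delivered.

**Lemma 2.** *The probabilities in rule 4 can be chosen, as functions of $k$, the type and the mode, so that the following hold.*

*(i) Given the earlier timetables, the law of a cycle's timetable depends only on its type $i$ and mode. In both modes,*
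$$\Pr[j\ge1]=\eta_i,\qquad\Pr[j=k\mid j\ge k]=\eta_k\quad(k\ge1).$$

*(ii) Cycle durations have exponential tails. For each type, the mean duration given $j\ge1$ is strictly smaller in fast mode.*

*Proof.* (i) Only the second block of an honest run can be challenged. Whether it survives depends only on coins and rounds after it is found. Hence the law of a cycle depends on earlier cycles only through its type.

For type 1, $\Pr[j\ge1]=a+b\chi a^2=\eta_1$. For type 2, the second honest block survives with probability $1-\chi a^2$. It survives and is followed by a coalition block with probability $(1-\chi)a$. The ratio is $\eta_2$. For type 3 the probability is $a$.

Suppose that the coalition has just found a block, has lead $\ell\ge1$ and stays on. The run ends with that block exactly when $\ell+1$ successful rounds come before its next block. This has probability $b^{\ell+1}$. Switching off ends the run for certain. So for $k\ge2$ it suffices to show that, without switching off at block $k$, we have $\Pr[j=k\mid j\ge k]\le\eta_k$.

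For $k=1$ this probability is already $b^2=\eta_1$, except for type 1 in case (b). There it ranges from $ab^2/\eta_1=3/8$ to $a/\eta_1=24/25$ as the switching probability varies. This range contains $\eta_1$.

For $k\ge2$ in case (a), the probability is at most $b^2=\eta_k$.

In case (b), suppose that block $k-1$ left lead $\ell\ge1$ and that block $k$ is found. The new lead is $1$ with conditional probability $b^\ell/(1+b+\dots+b^\ell)\le b/(1+b)$. Otherwise it is at least $2$, in either mode. The probability of ending is therefore at most
$$\frac{b\cdot b^2+b^3}{1+b}=\frac{125}{416}<0.301,$$
which is below both $\eta_2$ and $a$.

Only $k=2$ in type 1 remains. There, successful challenges form a fraction $\chi a^2b/(\eta_1(1-\eta_1))=64/975$ of the runs with $j\ge2$, and they leave lead $1$. The probability of ending is at most
$$\frac{125}{416}+\frac{64}{975}\Big(\frac{25}{64}-\frac{125}{416}\Big)<0.307<\eta_2 .$$

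(ii) A cycle has $j+1-e$ successful rounds, where $e$ counts the releases under rule 3. Since $j$ has a geometric tail, the duration has an exponential tail.

The event $j\ge1$ occurs exactly when the lead becomes positive, and the modes agree until then. By Wald's identity, the mean remaining duration is $1/f$ times the mean number of remaining successful rounds. The law of $j$ is the same in both modes. The mean of $e$ is zero in normal mode and positive in fast mode. ∎

Write $\mathcal D_{i,j,\mathrm{mode}}$ for the law of the timetable given type $i$, the value $j$ and the mode. For $j=0$ the mode is irrelevant.

### B.2 The Two Networks

Define an experiment $\mathcal M$ with two networks, numbered $0$ and $1$. Each has $n-t$ copies of the honest program, its own lazily sampled oracle and its own round counter, called its *clock*.

They build one chain in *turns*, each of which adds one block. Network $0$ starts. When the current run has length $k$, the other network takes over with probability $\eta_k$. In a turn, a network proceeds as follows.

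- Let $i$ be the length so far of its own latest run, capped at $3$, or $3$ if it has none. Let $j$ be the number of blocks added by the other network since its previous turn, or since the start.
- Draw a timetable from $\mathcal D_{i,j,\mathrm{mode}}$, using the mode of those $j$ blocks.
- Execute these rounds. Sample the outcomes of the mining attempts conditionally on the timetable. Deliver the foreign blocks as the timetable prescribes, entering their hashes in this network's oracle.
- Append the block given by the first successful attempt of the last round.

After the first turn of each run, *mark* the run independently with probability $\zeta$, a small constant fixed below. The run is fast if it is marked and the other network's clock exceeds its owner's. Otherwise it is normal.

Each network accepts the other's blocks, since validity uses only the chain and its hashes. Nonces are uniform, so w.o.p. a foreign block has not been queried before it is delivered.

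**Lemma 3.** *For small enough $\zeta$, some $\Lambda$-coalition of size $t$ produces, over polynomially many rounds, an execution within negligible statistical distance of the following. Sample $\mathcal M$. Independently, let the honest parties be network $0$ with probability $b$ and network $1$ with probability $a$. The coalition owns the addresses of the other network.*

*Proof.* The coalition plays the race and simulates the other network, answering that network's oracle queries itself.

To prepare a block, it simulates the next turn on the chain it wants to extend. It draws the timetable and the attempt outcomes, and pauses at the winning attempt. At this point $h$ and $\mathit{data}$ are determined. It then mines on $(h,\mathit{data})$ with the real oracle and uniform nonces. On success, it gives the real nonce and hash to the simulated party and completes the turn. Whenever rule 2 moves it to an honest chain, it discards all simulated work not in that chain. It knows both clocks, so it can choose the modes.

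A real winning nonce is uniform and its hash is uniform below the target, as in $\mathcal M$. Whether a real attempt succeeds is independent of the contents being hashed. Thus discarding does not bias the simulated turns that are kept. The simulation affects the race only through the mode. The mode is determined by the past, the first simulated turn and the mark, independently of the current cycle's successes.

By Lemma 2, each real cycle can therefore be generated in this order: draw $j$ with the probabilities used in $\mathcal M$; perform $j$ simulated turns; perform one turn of the honest network with a timetable from $\mathcal D_{i,j,\mathrm{mode}}$. This is how $\mathcal M$ proceeds. In the first cycle, $j=0$ has probability $b$ and makes the honest parties network $0$. Otherwise they are network $1$. Both conditional laws are that of $\mathcal M$.

The switching probabilities and timetable laws can be computed by dynamic programming on the state of the race. Truncating cycles at $\kappa$ rounds and rounding probabilities introduces negligible error. So the coalition runs in polynomial time.

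It remains to check the budget. This is immediate in case (b). In case (a) every block found by the coalition is final, the run lengths are independent geometric variables with one common law, and the marks are independent.

Put $k=\lfloor(1-\zeta)ptq\kappa\rfloor$. By Chernoff bounds, w.o.p. any $k$ consecutive coalition blocks are interleaved with at least $(1-\zeta)k$ honest blocks. Also, at least $(1-2\zeta)k$ of them lie in unmarked runs other than the first and last runs that they meet. Each of these $(2-3\zeta)k$ blocks enters the honest chain in a separate successful round. All these rounds lie between the discoveries of the first and last of the $k$ blocks.

W.o.p., any $tq\kappa$ consecutive queries yield at least $k$ blocks, and any $\kappa$ consecutive rounds include at most $(1+\zeta)f\kappa$ successful ones. Since $\mu\ge t/(n-t)>1/2$, we can fix $\zeta$ with $(2-3\zeta)(1-\zeta)\mu>1+\zeta$. Then w.o.p. the coalition never makes $tq\kappa$ queries within $\kappa$ rounds. It halts if it would exceed the budget. ∎

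### B.3 The Clocks

**Lemma 4.** *In $\mathcal M$, let $E_r$ be the event that the two networks hold the same chain at the end of their respective rounds $r$. Then $\liminf_{r\to\infty}\Pr[E_r]$ is at least a positive constant depending only on $n,t,q,p$.*

*Proof.* Observe the clocks $\tau_0,\tau_1$ just after the first turn of runs $3,5,7,\dots$, which belong to network $0$. Let $z=\tau_0-\tau_1$, and let $i$ be the type of network $1$'s next turn. The pairs $(z,i)$ form a Markov chain on $\mathbb Z\times\{1,2,3\}$. The current state determines the joint law of the next state and the clock increments. These increments have uniformly exponential tails.

Normal mode always has positive probability, and a timetable can be lengthened by any number of empty rounds. So any state can follow any other. Moreover, a one-step return can advance $\tau_1$ by any sufficiently large integer.

Let $\psi(i)$ be the mean duration of a normal cycle of type $i$ given $j\ge1$. In one step, network $0$ finishes a run and later takes the first turn of its next run. Network $1$ takes the first turn of a run and finishes it. The two runs have the same length distribution. If all modes were normal, $\tau_0$ and $\tau_1+\psi(i)$ would therefore have equal expected increments.

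As $z\to+\infty$, network $0$'s run is normal, and network $1$'s run is fast with probability tending to $\zeta$. By Lemma 2(ii), this lowers the expected increment of $\tau_0$ by an amount bounded away from zero. As $z\to-\infty$, the same happens to $\tau_1$ instead. By the tail bound, $|z-\psi(i)|$ thus has expected increment at most a negative constant outside a finite set. Foster's criterion gives positive recurrence.

The values of $\tau_1$ at the visits to state $(1,1)$ form a delayed renewal process. Its gaps are aperiodic. They have finite mean, because the return time has finite mean and the increments have uniformly bounded conditional means. Hence the probability of a visit with $\tau_1=r$ tends to a positive constant.

At such a visit, network $1$ adopted its latest block at the end of its round $r$. Network $0$ extended that block in its round $r+1$, so it held the same chain at the end of its round $r$. ∎

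### B.4 Conclusion

On $E_r$, let $R_0$ and $R_1$ be the amounts that the common chain assigns to the two networks. They do not depend on which network is real, because the reward function does not query the oracle. By Lemma 3, the coalition receives at least as much as the honest parties, in every honest view, with probability at least
$$b\Pr[E_r,\ R_1\ge R_0]+a\Pr[E_r,\ R_0\ge R_1]-\mathrm{negl}(\kappa)\ \ge\ a\Pr[E_r]-\mathrm{negl}(\kappa).$$
Lemma 4 gives the constant $c$. When total rewards are positive, the coalition's share on this event is at least $1/2>t/n$. Both consequences follow. ∎

## C Proof of Theorem 2

Each hypothesis remains true when $t$ decreases, so we consider a coalition of size exactly $t$. We use the following standard facts.

*Growth.* At the end of a round in which an honest block of height $h$ is found, every honest chain has length at least $h$. Hence each successful round raises the minimum honest length by at least one.

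*Order.* The blocks of a chain were found in the order in which they appear. A chain contains at most one honest block from each round.

*Rates.* The coalition makes at most $tq(\ell+\kappa)$ queries in $\ell$ rounds. So w.o.p., in every interval of rounds, the number $N_H$ of successful rounds and the number $N_A$ of valid blocks found by the coalition satisfy
$$N_A\le\mu N_H+o(N_H+m).\tag{2}$$

**Lemma 5.** *Changing a $Y$ to $X$ lowers $\Psi$ by at most $1$. Changing an $X$ to $Y$ lowers it by at most $2$. Inserting a $Y$ lowers it by at most $1$.*

*Proof.* Each operation lowers the number of long $X$-runs by at most one and raises the number of long $Y$-runs by at most one. When $Y$ changes to $X$, the first effect needs both neighbours to be $X$ and the second needs both to be $Y$. For an insertion, the first needs both neighbours to be $X$ and the second needs a neighbour $Y$. ∎

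In particular, for $\lambda\in\{0,1/8\}$, changing a $Y$ to $X$ increases $M_\lambda$. Swapping the two letters negates $M_\lambda$.

The *ownership word* of a stretch of blocks has $X$ for each honest block and $Y$ for each coalition block.

**Lemma 6.** *Under either hypothesis of Theorem 2, w.o.p. the ownership word of any $m$ consecutive blocks of any chain held by an honest party has $M_\lambda>0$.*

### C.1 Proof of Lemma 6 in Case (a)

This is the chain-quality argument of [9]. Extend the window in both directions over coalition blocks as far as possible, obtaining $m'\ge m$ blocks. The extended stretch follows an honest block or the genesis. It also ends a chain that some honest party once held.

Consider the rounds from the discovery of that preceding block until that chain was held. By Growth, at most $m'+1$ of them are successful. By (2), the coalition found at most $(\mu+o(1))m'<m'/2$ blocks in them. Honest blocks are thus a majority of the extended stretch, and so of the window. ∎

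### C.2 Proof of Lemma 6 in Case (b)

**The events.** List in time order one event $\mathsf H$ for each successful round and one event $\mathsf A$ for each valid block found by the coalition. Within a round, $\mathsf H$ comes first. Pad the list with $\mathsf H$ events, in separate rounds, after the execution ends.

Whatever the history, the next event is $\mathsf H$ with probability at least $\pi$. Indeed, the worst case is that the coalition makes $K$ queries before each round of honest mining. With $g=1-(1-p)^K\le pK$, the probability is then $(1-g)f/(f+g-fg)\ge\pi$.

Since $\pi>1/2$, Azuma's inequality shows that w.o.p.
$$\text{any }\kappa\text{ or more consecutive events include more }\mathsf H\text{ than }\mathsf A.\tag{3}$$

Consider a coalition run of length $y$ in a chain held by an honest party. Take the events after the preceding honest block or genesis, up to a time when an honest party holds the chain ending with this run. They include at least $y$ events $\mathsf A$ and, by Growth, at most $y$ events $\mathsf H$. So $y<\kappa$ by (3). We may therefore trim the window to begin and end with honest blocks, changing $M_\lambda$ by $O(\kappa)$.

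Let $W$ be the trimmed ownership word. Let $J$ be the interval of events from its first block to its last, with $N_H$ events $\mathsf H$ and $N_A$ events $\mathsf A$. Growth and (3) give $N_A\le N_H\le m$ and $N_H\ge m/2-\kappa$.

**Step 1: the block count.** Let $W'$ have one letter for each $\mathsf H$ in $J$. The letter is $X$ if an honest block from that round is in the window, and $Y$ otherwise.

By Growth, the number of successful rounds strictly between two consecutive honest blocks of the window is at most the number of blocks between them. Hence $W$ is obtained from $W'$ by inserting some number $u\ge0$ of letters $Y$.

Let $w$ be the number of coalition blocks found in $J$ that are not in the window. Then $\#Y(W)=N_A-w$ and $|W|=N_H+u$, so
$$\#X(W)-\#Y(W)=N_H-2N_A+u+2w.\tag{4}$$

**Step 2: an ideal word.** Run a counter from the start of the execution, initially zero. Each $\mathsf A$ increases it by one. An $\mathsf H$ is labelled $X$ if the counter is zero. Otherwise it is labelled $Y$ and decreases the counter by one. Let $\overline W$ be the word of labels in $J$.

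By (3) the counter stays below $\kappa$, so $\#Y(\overline W)=N_A+O(\kappa)$. Let $N_R$ be the number of $Y$-runs in $\overline W$. The number of $X$-runs differs from it by at most one. We apply Lemma 1 three times.

- An event that starts an $X$-run is followed by $\mathsf H$ with probability at least $\pi$, and the run is then long. So there are at least $\pi N_R-o(m)$ long $X$-runs.
- An $\mathsf A$ directly after an $X$ gives rise to a new $Y$-run. With probability at least $\pi^2$ the next two events are $\mathsf H$, and the run then has length one. So there are at most $(1-\pi^2)N_R+o(m)$ long $Y$-runs.
- There are $2N_A+O(\kappa)$ events not labelled $X$, and each is followed by $\mathsf H$ with probability at least $\pi$. The $\mathsf H$ events that follow them are those labelled $Y$ and those starting an $X$-run. So $N_A+N_R\ge2\pi N_A-o(m)$.

Since $\pi+\pi^2>1$, these bounds give
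$$\Psi(\overline W)\ge\gamma N_A-o(m).\tag{5}$$

**Step 3: mining from behind wastes blocks.** Call a coalition block *late* if an honest block of at least the same height was found before it. Let $L$ be the number of late blocks in $J$. We claim that
$$L\le5w+2pKN_H+o(m).\tag{6}$$

After any event, the next is in the same round with probability at most $pK$. By Lemma 1, at most $pK|J|+o(m)\le2pKN_H+o(m)$ coalition blocks in $J$ are found in successful rounds.

Now take a late block of height $h$ found in an unsuccessful round. All honest chains already have length at least $h$. Call the block *doomed* if every nonempty prefix of the next $\kappa$ events has more $\mathsf H$ than $\mathsf A$. By comparison with a biased random walk, this has conditional probability at least $2\pi-1>1/5$. By (3), the property then holds for all longer prefixes too.

No honest party adopts a doomed block. Suppose otherwise, and consider the first round at whose end one does. Let $n_H$ and $n_A$ count the events since the block was found. The adopted chain has no honest block above it, so its length is at most $h+n_A$. The party's previous chain has length at least $h+\max(n_H-1,0)$. Adoption requires a strictly longer chain, so $n_A\ge\max(n_H,1)$. This contradicts the block being doomed.

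Every doomed block in $J$ therefore counts towards $w$, and Lemma 1 gives (6).

**Step 4: comparing the words.** At most $L$ positions have $Y$ in $W'$ and $X$ in $\overline W$. To see this, suppose such a position is the $k$th successful round after the preceding honest block of the window, and let that block have height $h$. By Step 1, the window's blocks at heights $h+1,\dots,h+k$ belong to the coalition.

By Growth, this $k$th round produces an honest block of height at least $h+k$. Suppose that the window's block at height $h+k$ is not late. Then all $k$ coalition blocks were found before this round. Since the honest block at height $h$, the counter has been increased at least $k$ times and decreased at most $k-1$ times. The label would then be $Y$, a contradiction. So that block is late, and distinct positions give distinct late blocks.

We have $\#Y(\overline W)-\#Y(W')=u+w+O(\kappa)$. Hence at most $L+u+w+O(\kappa)$ positions have $X$ in $W'$ and $Y$ in $\overline W$. Pass from $\overline W$ to $W'$ and then to $W$. Lemma 5, (5) and (6) give
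$$\Psi(W)\ge\Psi(\overline W)-2L-(L+u+w)-u-O(\kappa)\ge\gamma N_A-2u-16w-6pKN_H-o(m).$$

Add one eighth of this inequality to (4). The terms in $w$ cancel, and $u$ has a positive coefficient. Using (2),
$$M_{1/8}(W)\ge(1-pK)N_H-\Big(2-\frac\gamma8\Big)N_A-o(m)\ge\Big(1-pK-\big(2-\tfrac\gamma8\big)\mu\Big)N_H-o(m).$$
By hypothesis this is $\Omega(m)$, which also covers the loss from trimming. ∎

### C.3 From Votes to Fairness

Condition on the event of Lemma 6. Suppose that all honest blocks of a window list a receipt. Its voting word is then obtained from the ownership word by changing some letters $Y$ to $X$, so $M_\lambda>0$. If no honest block lists it, swapping the letters gives $M_\lambda<0$. This holds for all receipts at once.

Thus every certified receipt was listed by an honest party and comes from a valid block. The coalition's reward is at most the number of valid blocks it finds, which w.o.p. is at most $(1+o(1))ptqr$.

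Conversely, let $r_0=r-\lceil2m/f\rceil$, and let $h_0$ be the largest height of an honest block found by round $r_0$. By Growth, w.o.p. every final honest chain has length at least $h_0+m$. The honest blocks among its last $m$ were therefore found after round $r_0$. They list every block diffused to all parties by then, so all those receipts are certified.

Since $r\ge\kappa^4$, we have $r_0=(1-o(1))r$. Every party that follows the protocol thus receives at least $(1-o(1))pqr$ in every honest view. This includes the members of $T$ under $H_T$. The total reward is positive and at most $(1+o(1))pqnr$. Both conditions of weak fairness follow for every $\delta>0$. ∎

## D Proof of Theorem 3

We use the limits (1).

Case (a) of Theorem 1 applies when $\max\{1/3,\,1/(1+\varphi\Lambda)\}<\alpha<1/2$. Case (b) applies when $3/8<\alpha<1/2$. Fairness against a given size includes fairness against smaller sizes, so larger $\alpha$ are excluded too. Since $1/(1+\varphi\Lambda)\le1/3$ exactly when $\Lambda\ge2/\varphi=\sqrt5-1$, the upper bounds on $\alpha^*$ follow.

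Case (a) of Theorem 2 applies whenever $\alpha<1/3$. Now let $\Lambda<\sqrt5-1$. At $\alpha=1/3$ we have $\mu_0=1/2$, and the limit of $\pi$ is $1/(1+\Lambda/2)>1/\varphi$. So $\gamma>0$, and both inequalities of case (b) hold strictly. By continuity they hold for some $\alpha>1/3$.

For $\Lambda=1$ and $\alpha=0.3338$, the limiting values are $\pi=0.6662$, $\gamma>0.0365$ and $\mu_0<0.50106$. Hence $(2-\gamma/8)\mu_0<0.9999$.

For signalling, honest miners write their bit in each block and the reader applies $M_\lambda$ to the last $m$ blocks. Lemma 6 gives correctness as in Appendix C.3.

For the converse, give the simulated network the opposite bit. Consider $\mathcal M$ with bit $0$ in network $0$ and bit $1$ in network $1$. It arises with probability $b$ when the honest bit is $0$, and with probability $a$ when it is $1$. On $E_r$ the reader sees the same chain in both cases. Its two error probabilities therefore sum to at least $a\Pr[E_r]-\mathrm{negl}(\kappa)$, which is bounded away from zero by Lemma 4. ∎
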